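# On semidefinite global optimality conditions for bilevel programs with a fixed second-order cone constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider bilevel programs without upper level constraints in which the follower minimizes a strongly convex quadratic function over a fixed set $\Omega$, defined by one strictly feasible affine second-order cone constraint. We ask whether global optimality can be characterized by a linear matrix inequality in the coefficients of the upper level objective and finitely many multipliers. Suppose first that the leader can perturb the lower level gradient in every direction, and that this gradient is nonzero at the reference point. Then such a condition exists for convex quadratic objectives if and only if $\Omega$ is a polyhedron. This holds, in fact, for every closed convex semialgebraic $\Omega$ with nonempty interior. For linear objectives, such a condition always exists when $\Omega$ is an ellipsoid or a paraboloid. For every solid hyperboloid sheet and every second-order cone of dimension at least 22, there are a lower level objective and a point at which none exists.

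**MSC:** 90C22; 90C26; 90C33; 90C46; 14P10

**Keywords:** bilevel programming; second-order cone; global optimality condition; linear matrix inequality; spectrahedral shadow

## 1 Introduction

This paper deals with the *bilevel program* (BP)

$$\min f(x,y)\quad\text{s.t.}\quad y\in S(x),\tag{1}$$

where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $S(x)$ is the solution set of

$$\min_y\ \psi(x,y)\quad\text{s.t.}\quad y\in\Omega:=\{y: Ay+b\in\mathcal K^p\}.\tag{2}$$

Here $\mathcal K^p=\{(z_0,z')\in\mathbb R\times\mathbb R^{p-1}:z_0\ge\|z'\|\}$ is the *second-order cone*. We assume that $Ay+b\in\operatorname{int}\mathcal K^p$ for some $y$, and that

$$\nabla_y\psi(x,y)=Cy+Bx+c,\qquad C=C^T\succ0 .\tag{3}$$

Zhang, Wang and Sun [1] studied (1), allowing $A$ to depend on $x$. For convex $f$ and linear $\nabla_y\psi$, they stated a multiplier rule as a necessary and sufficient local optimality condition under nondegeneracy, strict complementarity and calmness ([1], Theorem 3.2). The rule was meant to reach points on the curved part of the cone, which the earlier global condition of [2], Theorem 5.1, leaves out. At such points the rule is not sufficient, as Example 3.1 below shows.

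Could more multipliers give an exact condition? For a quadratic function on a ball they do: by the S-lemma [3], global optimality is equivalent to the solvability of a linear matrix inequality (LMI). Exact convex descriptions are also known for several other problems with one cone or one quadric [4, 5]. We therefore ask the following question.

*When is global optimality in (1) equivalent to the solvability of an LMI in the coefficients of $f$ and finitely many multipliers?*

The LMI may have any size, and it may depend in any way on the lower level data and on the reference point. We obtain three results.

- Let $B$ have rank $m$, and consider any feasible point with $\nabla_y\psi\neq0$. An LMI condition for convex quadratic $f$ exists there if and only if $\Omega$ is a polyhedron. This holds for every closed convex semialgebraic $\Omega$ with nonempty interior (Theorem 3.1).
- If $\Omega$ is an ellipsoid or a paraboloid, an LMI condition for linear $f$ exists for all data (3) and at all feasible points. When $\operatorname{rank}B\ge2$, we give it explicitly, with one matrix multiplier of order less than $2m^2$ (Theorem 3.2).
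- If $\Omega$ is a solid hyperboloid sheet or a second-order cone and $m\ge22$, there are data with $n=2$ and a point at which no LMI condition exists, even for linear $f$ (Theorem 3.3).

First- and second-order local conditions for second-order cone complementarity constraints are given in [6, 7], and sufficient local conditions for bilevel programs in [8]. Semidefinite relaxations for polynomial bilevel programs were developed in [9, 10]. Those results concern convergence for a given objective, whereas we ask for one LMI that is exact for all objectives of a class. To our knowledge, this question has not been treated for (1).

The first convex semialgebraic sets without a semidefinite representation were found by Scheiderer [11]. Later examples include separable states [12], copositive matrices of order at least five [13], and copositive cones over symmetric cones of rank at least five [14]. These do not settle our question. Our objectives are convex, and the complementarity set of $\mathcal K^p$ lies in a product cone of rank at most four.

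Our negative results follow the general plan of [11] in the elementary form due to Fawzi [12]: a representation gives a factorization [15], which is chosen semialgebraically and then rescaled. Fractional powers enter, as they do in [13]. The step needed here is a comparison of two curves that leave the same edge point of the graph of $S$ (Lemma 3.1).

Section 2 collects definitions and known facts. Section 3 contains the main results and an example, and Section 4 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $B^+$ for the Moore–Penrose inverse, and $N_\Omega$ for the normal cone mapping. The arrow matrix

$$\operatorname{Arw}(z)=\begin{pmatrix}z_0&z'^T\\ z'&z_0I\end{pmatrix}$$

is positive semidefinite exactly when $z\in\mathcal K^p$. By (3), $S$ is single-valued and continuous, and

$$\operatorname{gph}S=\{(x,y):-(Cy+Bx+c)\in N_\Omega(y)\}.\tag{4}$$

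**Definition 2.1** A *spectrahedral shadow* is an affine image of a set $\{\zeta\in\mathbb R^k:M(\zeta)\succeq0\}$, where $M$ is an affine map into the real symmetric matrices of some order.

Finite intersections and affine preimages of spectrahedral shadows are spectrahedral shadows.

**Definition 2.2** Let $(\bar x,\bar y)\in\operatorname{gph}S$ and $i\in\{1,2\}$. We denote by $\mathcal O_i(\bar x,\bar y)$ the cone of convex polynomials $f$ of degree at most $i$ for which $(\bar x,\bar y)$ is a global solution of (1). We denote by $\mathcal V$ the cone of affine functions that are nonnegative on $\operatorname{gph}S$.

An LMI condition in the sense of Section 1 exists exactly when $\mathcal O_i(\bar x,\bar y)$ is a spectrahedral shadow. Note that $f\in\mathcal O_1(\bar x,\bar y)$ if and only if $f-f(\bar x,\bar y)\in\mathcal V$.

**Proposition 2.1**

(a) (Semidefinite duality; see [16].) *If $M(\zeta^\circ)\succ0$ for some $\zeta^\circ$, the affine functions nonnegative on $\{M\succeq0\}$ are the functions $\operatorname{tr}(YM(\zeta))+\gamma$ with $Y\succeq0$ and $\gamma\ge0$. The affine functions nonnegative on any spectrahedral shadow form a spectrahedral shadow.*

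(b) (See [17].) *A real symmetric matrix polynomial of degree at most $2d$ in one variable $\theta$ is positive semidefinite on $\mathbb R$ if and only if it equals $\Theta^TX\Theta$ for some $X\succeq0$, where $\Theta=(1,\theta,\dots,\theta^d)^T\otimes I$.*

(c) ([18].) *The closed convex hull of a semialgebraic set of dimension at most one is a spectrahedral shadow.*

We also need standard facts from semialgebraic geometry.

**Proposition 2.2** ([19, 20]) *Let $\mathcal I$ be a bounded open interval.*

(a) *A semialgebraic multifunction with nonempty values has a semialgebraic selection.*

(b) *A bounded semialgebraic function on $(0,1)$ is given near $0$ by a convergent Puiseux series.*

(c) *If $\phi$ is semialgebraic on $\mathcal I\times(0,1)$, then for each $s$ the function $\phi(\cdot,s)$ is $C^1$ and monotone on the intervals left by removing finitely many points. The number of these points is bounded independently of $s$.*

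(d) *If $G\subseteq\mathcal I\times(0,1)$ is semialgebraic, then for small $s$ the set $\{u:(u,s)\in G\}$ consists of a fixed number of points and open intervals, whose endpoints are semialgebraic functions of $s$.*

(e) *A semialgebraic set is a finite disjoint union of connected semialgebraic analytic manifolds, and those of maximal dimension can be taken relatively open.*

Finally, we recall the shapes that $\Omega$ can have. The range of $[A\ b]$ meets $\operatorname{int}\mathcal K^p$, so it cuts out a cone isomorphic to a second-order cone. Suppose that $A$ is injective and $m\ge2$, and write $y=(y_0,y')$. An invertible affine change of $y$, which preserves the form of (3), brings $\Omega$ to one of four types:

$$\text{(E) }\|y\|^2\le1,\qquad\text{(P) }\|y'\|^2\le y_0,\qquad\text{(H) }\sqrt{1+\|y'\|^2}\le y_0,\qquad\text{(C) }\|y'\|\le y_0 .$$

For general $A$, factoring out $\ker A$ shows that the set $\Omega$ in (2) is a polyhedron if and only if $\operatorname{rank}[A\ b]\le2$.

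## 3 Main results

We begin with a property of every spectrahedral shadow whose elements act as nonnegative functions on a surface with an edge.

**Lemma 3.1** *Let $\mathcal I$ be a bounded open interval. Let $f\mapsto\tilde f$ be a linear map from a finite-dimensional space $E$ into the bounded semialgebraic functions on $\mathcal I\times(0,1)$. Let $\mathcal P\subseteq E$ be a spectrahedral shadow with $\tilde f\ge0$ for all $f\in\mathcal P$.*

*Then some $r\in\mathcal I$ has the following property. Suppose that $f_\varepsilon\in\mathcal P$ for all small $\varepsilon>0$, and that*

$$\varepsilon^{-4}\tilde f_\varepsilon(r+\varepsilon U,\varepsilon V)\longrightarrow a_0U^2(U-kV)^2+a_1U+a_2V+a_3\qquad(\varepsilon\downarrow0)\tag{5}$$

*uniformly on bounded subsets of $\mathbb R\times(0,\infty)$, where $k,a_0,\dots,a_3$ are real constants. Then $a_1k=0$.*

*Proof* We may assume that $\mathcal P\ne\emptyset$.

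*Step 1. Factorization.* Write $\mathcal P=\pi(Z)$ with $\pi$ affine and $Z=\{\zeta:M(\zeta)\succeq0\}$. Passing to the affine hull of $Z$, we may assume that $0\in\operatorname{int}Z$. Then $\ker M(0)$ lies in the kernel of every $M(\zeta)$. After removing this kernel and applying a congruence, we have $M(0)=I$. We also append to $M$ a constant diagonal entry $1$.

For each $(u,s)$, the affine function $\zeta\mapsto\widetilde{\pi(\zeta)}(u,s)$ is nonnegative on $Z$. By Proposition 2.1(a), it equals $\operatorname{tr}(\Phi\Phi^TM(\zeta))$ for a square matrix $\Phi=\Phi(u,s)$. By Proposition 2.2(a), we may take $\Phi$ semialgebraic. Setting $\zeta=0$ shows that $\Phi$ is bounded. For $f=\pi(\zeta)$ with $\zeta\in Z$, put $T_f=M(\zeta)^{1/2}$. Then

$$\sqrt{\tilde f(u,s)}=\|T_f\Phi(u,s)\|.\tag{6}$$

*Step 2. Choice of $r$.* Since $\Phi$ is bounded, Proposition 2.2(c) gives $\gamma_1>0$ with

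$$\int_{\mathcal I}\|\partial_u\Phi(u,s)\|\,du\le\gamma_1\quad\text{for all }s.$$

Put $L=2\gamma_1/|\mathcal I|$. For each $s$, the set of $u$ at which $\partial_u\Phi$ exists and has norm at most $L$ has measure at least $|\mathcal I|/2$.

By Proposition 2.2(b) and (d), for small $s$ this set consists of a fixed number of points and intervals, whose endpoints converge as $s\downarrow0$. One of the intervals has a limit of positive length. Let $r$ be the midpoint of that limit. Then

$$\|\Phi(u,s)-\Phi(r,s)\|\le L|u-r|\quad\text{for small }|u-r|\text{ and small }s>0.\tag{7}$$

*Step 3. Comparison of two curves.* Put $\Delta(s)=\Phi(r+ks,s)-\Phi(r,s)$. By (7), $\Delta(s)=O(s)$. By Proposition 2.2(b) and Gaussian elimination, the span of the entries of $\Delta$ near $0$ has a basis, possibly empty, of the form

$$\phi_j(s)=s^{\alpha_j}(1+o(1)),\qquad 1\le\alpha_1<\alpha_2<\cdots.$$

As $\sigma\downarrow0$, the functions $\theta\mapsto\sigma^{-\alpha_j}\phi_j(\sigma\theta)$ converge uniformly on $(0,1]$ to the linearly independent functions $\theta^{\alpha_j}$. Hence there is $\gamma_2$ such that, for all small $\sigma$ and all real $\lambda_j$,

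$$\sum_j|\lambda_j|\sigma^{\alpha_j}\le\gamma_2\sup_{(0,\sigma]}\Big|\sum_j\lambda_j\phi_j\Big|.$$

Since $\alpha_j\ge1$, we also have $|\phi_j(s)|\le2\sigma^{\alpha_j}s/\sigma$ for $0<s\le\sigma$. Applying these two bounds entrywise gives

$$\|T\Delta(s)\|\le\gamma_3\,\frac s\sigma\,\sup_{0<s'\le\sigma}\|T\Delta(s')\|\qquad(0<s\le\sigma)\tag{8}$$

for all small $\sigma$ and all square matrices $T$, with $\gamma_3$ independent of $T$, $s$ and $\sigma$.

Fix $R\ge1$, and take $T=T_{f_\varepsilon}$, $s=\varepsilon$ and $\sigma=R\varepsilon$ in (8). Use (6) and the triangle inequality on both sides, divide by $\varepsilon^2$, and let $\varepsilon\downarrow0$. The quartic term in (5) vanishes on $U=0$ and on $U=kV$. We obtain

$$\big|\sqrt{a_1k+a_2+a_3}-\sqrt{a_2+a_3}\big|\le\frac{2\gamma_3}{R}\sqrt{(|a_1k|+|a_2|)R+|a_3|}.$$

Letting $R\to\infty$ gives $a_1k=0$. $\square$

We now treat convex quadratic objectives. In the next theorem $\Omega$ need not have the form given in (2).

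**Theorem 3.1** *Let $\Omega\subseteq\mathbb R^m$ be a closed convex semialgebraic set with nonempty interior. Assume (3) with $\operatorname{rank}B=m$, and let $(\bar x,\bar y)\in\operatorname{gph}S$ satisfy $\nabla_y\psi(\bar x,\bar y)\neq0$. Then $\mathcal O_2(\bar x,\bar y)$ is a spectrahedral shadow if and only if $\Omega$ is a polyhedron.*

*If $\Omega$ is not a polyhedron, every spectrahedral shadow $\mathcal P\subseteq\mathcal O_2(\bar x,\bar y)$ misses a strongly convex quadratic objective for which $(\bar x,\bar y)$ is the unique global solution.*

*Proof* The polyhedral case is standard. By (4), $\operatorname{gph}S$ is then a finite union of nonempty polyhedra $\{z:E_iz\le h_i\}$, where $z=(x,y)$. By convex quadratic programming duality, $f\in\mathcal O_2(\bar x,\bar y)$ if and only if, for each $i$, there is $\lambda_i\ge0$ with

$$f(z)-f(\bar x,\bar y)+\lambda_i^T(E_iz-h_i)\ge0\quad\text{for all }z.$$

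Each of these conditions is an LMI in $(f,\lambda_i)$.

Now suppose that $\Omega$ is not a polyhedron, and let $\mathcal P\subseteq\mathcal O_2(\bar x,\bar y)$ be a spectrahedral shadow. Put $v=-(Cy+Bx+c)$ and $w=(y,v)$. Since $\operatorname{rank}B=m$, we can complete $w$ to affine coordinates $(w,\xi)$ on $\mathbb R^{n+m}$ in which

$$\operatorname{gph}S=\Gamma\times\mathbb R^{n-m},\qquad\Gamma:=\operatorname{gph}N_\Omega,$$

and the reference point is $(\bar w,0)$. Here $\bar w=(\bar y,\bar v)$ and $\bar v\ne0$.

*Step 1. A curved arc.* The boundary of $\Omega$ is a topological manifold of dimension $m-1$. By Proposition 2.2(e), it has a dense subset that is a finite union of relatively open, connected analytic hypersurfaces.

Suppose that the second fundamental form vanished on all of them. Then the boundary would lie in finitely many supporting hyperplanes, and $\Omega$ would be the intersection of the corresponding half-spaces. This is excluded, so the form is positive on some tangent vector.

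A short piece of the normal section in that direction gives a bounded semialgebraic analytic arc $y(u)$, $u\in\mathcal I$, in the analytic part of the boundary. The outer unit normal $\nu(u)$ of $\Omega$ along this arc satisfies $\langle\dot y(u),\dot\nu(u)\rangle>0$. Since $\dot\nu\ne0$, we may shrink $\mathcal I$ so that $\nu(u)$ and $\bar v$ are linearly independent for all $u\in\mathcal I$.

In the coordinates $(y,v,\xi)$, define

$$\tilde f(u,s)=f(y(u),s\nu(u),0)-f(\bar w,0),$$

and let $r$ be given by Lemma 3.1. Translate $y$ so that $y(r)=0$, and put

$$\nu=\nu(r),\qquad\kappa=\langle\dot y(r),\dot\nu(r)\rangle>0,\qquad\beta=\langle\bar v,\bar y\rangle .$$

Since $\bar v\in N_\Omega(\bar y)$ and $0\in\Omega$, we have $\beta\ge0$. If $\beta=0$, then $\bar v\in N_\Omega(0)=\mathbb R_+\nu$, which is false. Thus $\beta>0$.

*Step 2. A linear function vanishing at $\bar w$.* We claim that some vector $e$ satisfies

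$$\langle e,\nu\rangle=0,\qquad\langle e,\bar v\rangle=-\langle\nu,\bar y\rangle,\qquad\mu:=\langle e,\dot\nu(r)\rangle\ne0.\tag{9}$$

If $\langle\nu,\bar y\rangle\neq0$, the solutions of the first two equations form an affine hyperplane of $\nu^\perp$ that misses the origin. They therefore span $\nu^\perp$, which contains $\dot\nu(r)\ne0$. So one of them has $\mu\ne0$.

If $\langle\nu,\bar y\rangle=0$, the nonnegative function $\langle\nu(u),y(u)-\bar y\rangle$ vanishes at $r$. So does its derivative, which gives $\langle\dot\nu(r),\bar y\rangle=0$. Then $e=\dot y(r)-\beta^{-1}\langle\bar v,\dot y(r)\rangle\bar y$ satisfies (9) with $\mu=\kappa$.

Put

$$\ell(w)=-\langle\nu,y\rangle-\langle e,v\rangle,$$

so that $\ell(\bar w)=0$. Let $\eta$ be the orthogonal projection of $y$ onto $\nu^\perp$. Near $0$, the set $\Omega$ is given by $-\langle\nu,y\rangle\ge h(\eta)$, where $h$ is analytic and convex, $h(0)=0$ and $\nabla h(0)=0$. With $H=\nabla^2h(0)$, we have $\dot\nu(r)=H\dot y(r)$.

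Let $\mathcal U$ be a small open ball about $w=0$, of radius less than $\|\bar w\|/2$. Every $w\in\Gamma\cap\mathcal U$ has $v=\sigma(\nu+\nabla h(\eta))$ with $\sigma\ge0$. Define $d(w)=\langle\nabla h(\eta),e\rangle$. On $\Gamma\cap\mathcal U$ we then have

$$\ell\ge h(\eta)-\sigma d,\qquad v=\sigma\nu+O(\|w\|^2),\qquad d=\langle He,y\rangle+O(\|w\|^2).\tag{10}$$

If $L_h$ is a local Lipschitz constant of $\nabla h$, then for small $\eta$,

$$0\le h\big(\eta-\nabla h(\eta)/L_h\big)\le h(\eta)-\|\nabla h(\eta)\|^2/(2L_h).$$

Hence there is $\gamma_4>0$ such that $\ell\ge\gamma_4d^2$ wherever $d<0$. Minimizing $\gamma_4^2d^4+\varepsilon^3d$ over $d$ gives a constant $\gamma_5>0$ with

$$\ell^2+\varepsilon^3d\ge-\gamma_5\varepsilon^4\quad\text{on }\Gamma\cap\mathcal U,\text{ for all }\varepsilon>0.\tag{11}$$

*Step 3. A convex quadratic replacement for $d$.* We construct a strongly convex quadratic function $q(w)$ such that

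$$q(0)=q(\bar w)=0,\qquad\nabla_yq(0)=He,\qquad q\ge d\ \text{ on }\Gamma\cap\mathcal U,\qquad q\ge0\ \text{ on }\Gamma\setminus\mathcal U.\tag{12}$$

Write $w=\tau\bar w+w^\perp$ with $w^\perp\perp\bar w$, and put

$$q_1(w)=\langle v,y-\bar y\rangle+M_1\|w^\perp\|^2,\qquad D(w)=\min\{\|w\|,\|w-\bar w\|\}.$$

The first term of $q_1$ is nonnegative on $\Gamma$, and on the line $\mathbb R\bar w$ it equals $\beta\tau(\tau-1)$. Since $\beta>0$, we can fix $M_1>0$ so large that $q_1$ is strongly convex. Its only zeros on $\Gamma$ are $0$ and $\bar w$. We claim that

$$q_1\ge\gamma_6D^2\quad\text{on }\Gamma\tag{13}$$

for some $\gamma_6>0$.

By strong convexity and compactness, it is enough to check (13) near $0$ and near $\bar w$. Since $q_1\ge M_1\|w^\perp\|^2$ on $\Gamma$, it suffices to show that neither $\bar w$ nor $-\bar w$ lies in the contingent cone of $\Gamma$ at these two points.

At $0$, the $v$-component of every tangent vector is a multiple of $\nu$ by (10), whereas $\bar v$ is not. At $\bar w$, every $w\in\Gamma$ satisfies

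$$0\ge\langle\bar v,y-\bar y\rangle\ge\langle\bar v-v,y-\bar y\rangle\ge-\|w-\bar w\|^2 .$$

So the $y$-component of every tangent vector is orthogonal to $\bar v$, whereas $\langle\bar v,\bar y\rangle>0$. This proves (13).

Next choose $\hat e\perp\nu$ with $\langle\hat e,\bar v\rangle=-\langle He,\bar y\rangle$, and put

$$q_2(w)=(1-\tau)\big(\langle He,y\rangle+\langle\hat e,v\rangle\big).$$

Both factors are affine and vanish at $\bar w$. Hence $|q_2|$ is bounded by a multiple of $\|w-\bar w\|^2$, and therefore by a multiple of $D^2$ outside $\mathcal U$. By (10), $q_2=d+O(D^2)$ on $\Gamma\cap\mathcal U$. In view of (13), $q=M_2q_1+q_2$ is strongly convex and satisfies (12) once $M_2$ is large.

*Step 4. The objectives.* With $\gamma_7=8\gamma_5/\|\bar w\|^2$, put

$$f_\varepsilon(w,\xi)=\ell(w)^2+\varepsilon^3q(w)+\gamma_7\varepsilon^4\|w-\bar w\|^2+\|\xi\|^2 .$$

This function is strongly convex and vanishes at $(\bar w,0)$. On $\mathcal U$ we have $\gamma_7\|w-\bar w\|^2\ge2\gamma_5$. So (11) and (12) show that $f_\varepsilon$ is positive at every other point of $\operatorname{gph}S$.

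At $w=(y(r+\varepsilon U),\varepsilon V\nu(r+\varepsilon U))$, Taylor expansion gives

$$\ell=\varepsilon^2\big(\tfrac12\kappa U^2-\mu UV\big)+O(\varepsilon^3),\qquad q=\varepsilon(\mu U+a_2V)+O(\varepsilon^2),$$

where $a_2=\langle\nabla_vq(0),\nu\rangle$. Here we used $\langle\nu,\ddot y(r)\rangle=-\kappa$ and $\langle He,\dot y(r)\rangle=\mu$.

Thus (5) holds with $k=2\mu/\kappa$ and $a_1=\mu$, both nonzero. By Lemma 3.1, some $f_\varepsilon$ lies outside $\mathcal P$. $\square$

**Remark 3.1** For the set $\Omega$ in (2), under the assumptions of Theorem 3.1, an LMI condition exists exactly when $\operatorname{rank}[A\ b]\le2$. It fails already when the follower projects $x$ onto a disc or onto $\mathcal K^3$. The reference point need not lie near the curved part of the boundary.

**Remark 3.2** In the nonpolyhedral case, the set of pairs $(f,\gamma)$ with $f$ convex quadratic and $f\ge\gamma$ on $\operatorname{gph}S$ is not a spectrahedral shadow either, because $\mathcal O_2(\bar x,\bar y)$ is a linear preimage of it. Consequently, no hierarchy that certifies lower bounds by LMIs in $(f,\gamma)$ and auxiliary variables is exact at a level independent of $f$.

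We turn to linear objectives, with $B$ of arbitrary rank $\rho$. Let $\Omega$ be of type (E) or (P), and put, respectively,

$$\omega(y)=\|y\|^2-1,\quad z(y)=(1,y),\qquad\text{or}\qquad\omega(y)=\|y'\|^2-y_0,\quad z(y)=(y_0+1,\,y_0-1,\,2y').$$

Then $\Omega=\{\omega\le0\}=\{y:z(y)\in\mathcal K^{m+1}\}$, and $z$ maps $\operatorname{int}\Omega$ into $\operatorname{int}\mathcal K^{m+1}$. Every affine function of $y$ is a linear function of $z(y)$ in a unique way. The property that singles out these two types is:

$$\text{every point of }\operatorname{int}\mathcal K^{m+1}\text{ is a positive multiple of some }z(y).\tag{14}$$

For $t\ge0$, the map $F_t(y)=Cy+c+t\nabla\omega(y)$ is an affine bijection. Put

$$Y_t=F_t^{-1}(\operatorname{range}B),\qquad t_0=\inf\{t\ge0:Y_t\cap\Omega\ne\emptyset\}.$$

Let the rows of $N_0$ form a basis of $\ker B^T$. For affine $f$, define a matrix $N(t)$ and a vector $l_f(t)$ by the identities

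$$N(t)z(y)=N_0F_t(y),\qquad\langle l_f(t),z(y)\rangle=f(-B^+F_t(y),\,y).$$

Both are affine in $t$, and $N(t)$ has full row rank $m-\rho$ for $t\geq0$. With $J=\operatorname{diag}(1,-I_m)$ and $G(t)=-N(t)JN(t)^T$, set

$$\pi_f(t)=\big[\det G(t)\,I+N(t)^T\operatorname{adj}(G(t))\,N(t)J\big]\,l_f(t).$$

If $\rho=m$, this means $\pi_f=l_f$. The vector $\pi_f(t)$ is linear in $f$, and it is a polynomial in $t$ of degree at most $d:=2(m-\rho)+1$.

**Theorem 3.2** *Let $\Omega$ be of type (E) or (P). For all data (3), the cone $\mathcal V$, the closed convex hull of $\operatorname{gph}S$, and all the cones $\mathcal O_1(\bar x,\bar y)$ are spectrahedral shadows.*

*If $\rho\ge2$, the following are equivalent for an affine function $f$:*

(a) *$f\ge0$ on $\operatorname{gph}S$.*

(b) *$\nabla_xf\in\operatorname{range}B^T$, and $\pi_f(t)\in\mathcal K^{m+1}$ for all $t\ge t_0$.*

(c) *$\nabla_xf\in\operatorname{range}B^T$, and some $X\succeq0$ of order $2(m+1)(m-\rho+1)$ satisfies the polynomial identity*

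$$\operatorname{Arw}\big(\pi_f(t_0+\theta^2)\big)=\Theta^TX\Theta,\qquad\Theta=(1,\theta,\dots,\theta^d)^T\otimes I_{m+1}.$$

*Proof* Assume first that $\rho\ge2$.

*Step 1. Reduction to sections of $\Omega$.* By (4), $(x,y)\in\operatorname{gph}S$ if and only if $y\in\Omega$ and

$$Bx+F_t(y)=0,\qquad t\,\omega(y)=0\qquad\text{for some }t\ge0.$$

In particular, $t_0$ is finite. The graph is invariant under translations of $x$ by $\ker B$, so (a) forces $\nabla_xf\in\operatorname{range}B^T$. Assume this inclusion. Then (a) says that $\langle l_f(t),z(\cdot)\rangle$ is nonnegative on $Y_0\cap\Omega$ for $t=0$, and on $Y_t\cap\operatorname{bd}\Omega$ for $t>0$.

We have $\dim Y_t\ge2$ and $\dim\ker\nabla^2\omega\le1$. Hence every point of $Y_t\cap\Omega$ lies on a line in $Y_t$ that meets $\Omega$ in a bounded segment. The endpoints of this segment belong to $\operatorname{bd}\Omega$. Therefore (a) holds if and only if

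$$\langle l_f(t),z(y)\rangle\ge0\quad\text{for all }y\in Y_t\cap\Omega\tag{15}$$

holds for every $t\ge0$.

*Step 2. The range of $t$.* Let $y\in Y_t\cap\Omega$, and put $y(\tau)=F_\tau^{-1}(F_t(y))\in Y_\tau$ for $\tau\ge t$. Differentiation gives

$$\frac{d}{d\tau}\,\omega(y(\tau))=-\nabla\omega(y(\tau))^T(C+\tau\nabla^2\omega)^{-1}\nabla\omega(y(\tau))\le0,$$

with strict inequality where $\omega(y(\tau))=0$. So $y(\tau)\in\operatorname{int}\Omega$ for all $\tau>t$.

It follows that $Y_t$ meets $\operatorname{int}\Omega$ for every $t>t_0$. Moreover, if (15) holds for all $t>t_0$, then letting $\tau\downarrow t_0$ shows that it holds at $t_0$.

*Step 3. A single section.* Fix $t>t_0$, write $\mathcal K=\mathcal K^{m+1}$ and $\mathcal L=\ker N(t)$, and choose $z^\circ\in\mathcal L\cap\operatorname{int}\mathcal K$. By (14), and because $\mathcal L\cap\operatorname{int}\mathcal K$ is dense in $\mathcal L\cap\mathcal K$, condition (15) means that $l_f(t)$ is nonnegative on $\mathcal L\cap\mathcal K$.

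The range of $JN^T$ is $J$-orthogonal to $\mathcal L$, and in particular to $z^\circ$. So $J$ is negative definite on this range, and $G\succ0$. The matrix

$$P=I+JN^TG^{-1}N$$

is the $J$-orthogonal projection onto $\mathcal L$. For $z\in\mathcal K$ we have

$$(Pz)^TJPz\ge z^TJz\ge0,\qquad(Pz)^TJz^\circ=z^TJz^\circ\ge0,$$

and hence $Pz\in\mathcal K$. Thus $P\mathcal K=\mathcal L\cap\mathcal K$. Since $\mathcal K$ is self-dual, (15) is equivalent to $P^Tl_f(t)\in\mathcal K$.

Now $\pi_f(t)=\det G(t)\,P^Tl_f(t)$, and $\pi_f$ is continuous at $t_0$. So (a) and (b) are equivalent. Proposition 2.1(b) shows that (b) and (c) are equivalent. Comparing coefficients in (c) gives linear equations in $(f,X)$, so $\mathcal V$ is a spectrahedral shadow.

If $\rho\le1$, then $\operatorname{gph}S$ is the sum of $\ker B\times\{0\}$ and a semialgebraic set of dimension at most one. In this case $\mathcal V$ is a spectrahedral shadow by Proposition 2.1(a) and (c).

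In both cases, $\mathcal O_1(\bar x,\bar y)$ is a linear preimage of $\mathcal V$. The closed convex hull of $\operatorname{gph}S$ consists of the points whose evaluation functional is nonnegative on $\mathcal V$, so it is a spectrahedral shadow by Proposition 2.1(a). $\square$

**Remark 3.3** For $\rho\ge2$, condition (c) applied to $f-f(\bar x,\bar y)$ is necessary and sufficient for global optimality of a feasible point $(\bar x,\bar y)$. It needs neither strict complementarity nor calmness. Applied to $f-\gamma$, it expresses the optimal value of (1) as the value of one semidefinite program.

For types (H) and (C) the analogue of (14) fails. In high dimension the conclusion of Theorem 3.2 fails with it.

**Theorem 3.3** *Let $\Omega$ be of type (H) or (C), with $m\ge22$. There are data (3), with $n=2$ and $C$ diagonal, such that $\mathcal O_1(0,S(0))$ is not a spectrahedral shadow. The point $S(0)$ is a smooth boundary point of $\Omega$, and $\nabla_y\psi(0,S(0))\neq0$.*

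*Proof* Write $\Omega=\{y:y_0\ge\sqrt{\delta+\|y'\|^2}\}$ with $\delta\in\{0,1\}$. Label 21 coordinates of $y'$ as $y_{ij}$, where $i=0,1,2$ and $j=1,\dots,7$. For $x=(x_0,x_1)$, define (3) by

$$\partial_{y_0}\psi=y_0-x_0,\qquad\partial_{y_{0j}}\psi=jy_{0j}-\frac{x_0}3,\qquad\partial_{y_{1j}}\psi=jy_{1j}-x_1,\qquad\partial_{y_{2j}}\psi=jy_{2j}-1 .$$

For any further coordinate $y_*$, put $\partial_{y_*}\psi=y_*$. Such coordinates vanish on $\operatorname{gph}S$, and we omit them.

*Step 1. The graph.* At a point of $\operatorname{gph}S$ with $y\ne0$, we have $\nabla_y\psi=t(y_0,-y')$ for some $t\ge0$, with $t=0$ if $y\in\operatorname{int}\Omega$. This equation reads

$$x_0=(1-t)y_0,\qquad y_{0j}=\frac{(1-t)y_0}{3(j+t)},\qquad y_{1j}=\frac{x_1}{j+t},\qquad y_{2j}=\frac1{j+t}.\tag{16}$$

Put

$$R(t)=\sum_{j=1}^7(j+t)^{-2},\qquad\Lambda(t)=1-\tfrac19(1-t)^2R(t)\in[\tfrac29,1].$$

Under (16), $y\in\Omega$ means that $y_0\ge0$ and $\Lambda y_0^2\ge\delta+R+Rx_1^2$. The boundary points are those with

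$$y_0=\sqrt{\frac{\delta+R}{\Lambda}}\cdot\frac{1+s^2}{2s},\qquad x_1=\sqrt{\frac{\delta+R}{R}}\cdot\frac{1-s^2}{2s},\qquad s>0.\tag{17}$$

Let $\Sigma\subseteq\operatorname{gph}S$ be the surface given by (16) and (17) for $t\ge0$ and $s>0$. The parameters $t=s=1$ give $x=0$. This proves the last assertion of the theorem.

We show that $\operatorname{gph}S$ lies in the closed convex hull of $\Sigma$. The points with $y\in\operatorname{int}\Omega$ lie in the convex hull of the hyperbola branch $t=0$. Points with $y=0$ occur only if $\delta=0$, and then

$$S^{-1}(0)=\Big\{x:-x_0\ge\sqrt{7(x_0^2/9+x_1^2+1)}\Big\}.$$

This set is the convex hull of its boundary, since its slices with fixed $x_0$ are bounded. A boundary point $x$ is a limit of points $x^k$ with $S(x^k)\neq0$. Because $\nabla_y\psi(x,0)\ne0$ and $S$ is continuous, $(x^k,S(x^k))\in\Sigma$ for large $k$. So $(x,0)$ lies in the closure of $\Sigma$, as required.

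*Step 2. Affine functions on $\Sigma$.* Let $\Pi(t)=\prod_{j=1}^7(j+t)$. By (16) and partial fractions, the affine functions of $(x,y)$ restrict to exactly the functions

$$\big(\alpha_0(t)y_0+\alpha_1(t)x_1+\alpha_2(t)\big)/\Pi(t),$$

where $\alpha_0,\alpha_1,\alpha_2$ are arbitrary polynomials of degrees at most $8,7,7$.

Substitute $u=t/(1+t)\in[0,1)$, and multiply by the positive factor $2s\,\Pi(t)(1+t)^{-7}$. By (17), we obtain exactly the functions

$$g_0(u)W_0(u)(1+s^2)+g_1(u)W_1(u)(1-s^2)+2g_2(u)s,\tag{18}$$

where $g_0,g_1,g_2$ are arbitrary polynomials of degrees at most $8,7,7$, and

$$W_0=(1+t)\sqrt{(\delta+R)/\Lambda},\qquad W_1=\sqrt{(\delta+R)/R}.$$

These weights are analytic and semialgebraic in $u$. Since $(1+t)^2R\ge1\ge\Lambda$, they satisfy $W_0\ge W_1\ge1$.

Let $\tilde f$ be the function (18) that corresponds to $f-f(0,S(0))$. It is bounded on $\mathcal I\times(0,1)$, where $\mathcal I=(1/8,1/4)$. Suppose that $\mathcal O_1(0,S(0))$ is a spectrahedral shadow, and let $r\in\mathcal I$ be given by Lemma 3.1.

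*Step 3. The objectives.* Put $\xi=u-r$, and for $0<\varepsilon\le1$ let

$$\chi_\varepsilon(u,s)=\xi^2(\xi-s)^2+\varepsilon^3\xi+\varepsilon^4 .$$

This is nonnegative for $s\ge0$. For $\xi\ge0$ that is clear, and for $\xi<0$ we have $\chi_\varepsilon\ge\xi^4-\varepsilon^3|\xi|+\varepsilon^4\ge0$. We can write

$$\chi_\varepsilon=b_0(1+s^2)+b_1(1-s^2)-2\xi^3s,$$

where $b_0+b_1=\xi^4+\varepsilon^3\xi+\varepsilon^4$ and $b_0-b_1=\xi^2$.

For $i=0,1$, let $T_i$ be the Taylor polynomial of degree five of $b_i/W_i$ at $r$. The functions $b_i/W_i$ are bounded on $[0,1)$ and have bounded derivatives up to order six near $r$, uniformly in $\varepsilon$. So there is a constant $M$, independent of $\varepsilon$, with

$$|T_i-b_i/W_i|\le M\xi^6\quad\text{on }[0,1).$$

Let $f_\varepsilon$ be an affine function whose expression (18) has

$$(g_0,g_1,g_2)=(2u-1)^2\,\big(T_0+2M\xi^6,\ T_1,\ -\xi^3\big).$$

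The degrees are admissible. The function $f_\varepsilon$ vanishes at $(0,S(0))$, where $u=1/2$. Using $W_1\le W_0$ and $|1-s^2|\le1+s^2$, we get

$$\tilde f_\varepsilon=(2u-1)^2(\chi_\varepsilon+E_\varepsilon),\qquad0\le E_\varepsilon\le4MW_0\,\xi^6(1+s^2),$$

for all $u\in[0,1)$ and $s>0$. Hence $f_\varepsilon\ge0$ on $\Sigma$, and by Step 1, $f_\varepsilon\in\mathcal O_1(0,S(0))$. On the other hand,

$$\varepsilon^{-4}\tilde f_\varepsilon(r+\varepsilon U,\varepsilon V)\longrightarrow(2r-1)^2\big(U^2(U-V)^2+U+1\big)$$

uniformly on bounded sets. This contradicts Lemma 3.1. $\square$

Theorems 3.2 and 3.3 together give the following classification.

**Corollary 3.1** *Let $\Omega$ be as in (2), with $A$ injective and $m\ge22$. Then $\mathcal O_1(\bar x,\bar y)$ is a spectrahedral shadow for all $n$, all data (3) and all feasible points if and only if $\Omega$ is an ellipsoid or a paraboloid.*

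We finish with the example announced in Section 1.

**Example 3.1** Let $n=m=2$, $\psi(x,y)=\frac12\|y-x\|^2$ and $Ay+b=(1,y_1,y_2)$, so that $S$ is the projection onto the unit disc. Take

$$f(x,y)=y_1,\qquad\bar x=(2,0),\qquad\bar y=(1,0).$$

The lower level multiplier is $\bar\lambda=(-1,1,0)$. The Slater, nondegeneracy and strict complementarity conditions of [1] all hold. The multiplier rule (23) of [1] reads

$$\nabla_xf-u=0,\qquad\nabla_yf+u+A^Tw=0,\qquad w\in D^*N_{\mathcal K^3}(A\bar y+b,\bar\lambda)(Au),\tag{19}$$

where $D^*$ is the limiting coderivative. By [1], equation (22), its value at $0$ is $\mathbb R\bar\lambda$.

With $\nabla f$ replaced by $0$, system (19) forces $u=0$ and then $w=0$. This gives the calmness assumed in [1], by the Mordukhovich criterion, as in [1], Example 3.1. For $f=y_1$, system (19) is solved by $u=0$ and $w=-\bar\lambda$.

However, $f(x,S(x))=x_1/\|x\|$ near $\bar x$, and this is less than $1=f(\bar x,\bar y)$ whenever $x_2\ne0$. So $(\bar x,\bar y)$ is not a local solution, and the sufficiency part of [1], Theorem 3.2, does not hold. Its proof uses normal regularity of $\operatorname{gph}S$, which does not make stationary points minimal.

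At this same point, Theorem 3.2 gives an exact LMI test of global optimality for linear $f$. Theorem 3.1 shows that no such test exists for convex quadratic $f$.

## 4 Conclusion

For BP (1) with lower level data (3), the existence of an LMI characterization of global optimality depends on the shape of $\Omega$. For convex quadratic objectives, with $B$ of full row rank and a nonzero lower level gradient, such a characterization exists exactly for polyhedra. For linear objectives, with $A$ injective and $m\ge22$, it exists for all data exactly for ellipsoids and paraboloids.

We do not claim that the dimension 22 is the smallest possible. For quadratic objectives and nonpolyhedral $\Omega$, we have not treated rank deficient $B$ or points with $\nabla_y\psi=0$. The corresponding question for local optimality is also left open.
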